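# Thompson Sampling on Every Sequence of Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Thompson sampling gains from side observations when the feedback graph is hidden and changes from round to round. Existing guarantees score each graph separately, and with $K$ arms they can overestimate the regret by a factor $\sqrt{K/\log K}$. We attach to the whole sequence a *capacity* $\Lambda_t$, obtained by minimising the Motzkin–Straus quadratic form over martingales. For every sequence of graphs, the worst-case Bayesian regret in round $t$ is $(1+\Lambda_{t-1})^{-1/2}$ up to a factor $O(\sqrt{\log K})$. The cumulative regret is determined up to $O(\log^{3/2}K)$. We also show that edges from different rounds add up: the capacity is at least a constant times the value obtained by cutting time into $O(\log K)$ intervals, in the worst way, and summing the graphs within each. A prior-free policy has a guarantee of the same form, even against adaptively chosen graphs. The order of the graphs matters, and exchanging two blocks of rounds can change the regret by a power of $K$.

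## 1 Introduction

In a bandit problem with graph feedback, an agent repeatedly chooses one of $K$ arms. It collects the reward of that arm and also sees the rewards of its neighbours in a graph. The usual motivation is a social network, where an offer made to one user also reveals the interest of her contacts. Such a network is seldom known and seldom stays the same.

Tossou, Dimitrakakis and Dubhashi (2017) pointed out that Thompson sampling (Thompson 1933) suits this situation, since it needs no description of the graph. They bounded its Bayesian regret through the largest clique cover number in the sequence. Liu, Zheng and Shroff (2018) replaced this by the average independence number.

Such bounds miss what is special about a changing network. Suppose that in each round a random half of the users are online, and that online users see each other. Every graph then has an independent set of size $K/2$, so the bounds promise nothing beyond bandit feedback. Yet each pair is linked about a quarter of the time, and a sample of a stochastic reward never goes out of date.

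This suggests adding up the graphs and studying their sum. That is also wrong, because an edge helps Thompson sampling only if it appears while the policy is still playing one of its endpoints. The answer must therefore account for how the posterior moves.

The posterior is a martingale, and we show that this is essentially the only constraint on it. This gives matching upper and lower bounds, up to logarithms of $K$, for each individual sequence of graphs.

## 2 Setting

### 2.1 The stochastic bandit model

The arms are $V=\{1,\dots,K\}$, with $K\ge2$. A parameter $\theta$ is drawn from a prior $\Pi$. Given $\theta$, the outcome vectors $Y_t=(Y_{t,a})_{a\in V}$ are i.i.d. over rounds, with arbitrary dependence between arms. All spaces are standard Borel.

Arm $a$ has reward $R(Y_{t,a})\in[0,1]$, with mean $\mu_a=\mu_a(\theta)$. Let $A^*$ be the best arm, with ties broken by index, and let $A_t$ be the arm played in round $t$. The Bayesian regret in round $t$ and the cumulative Bayesian regret are
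$$r_t=\mathbb E[\mu_{A^*}-\mu_{A_t}],\qquad \mathrm{BR}_T=\sum_{t\le T}r_t .$$
A supremum over $\Pi$ ranges over all such models and priors.

We write $|u|$ for the $\ell_1$ norm and $\|u\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 2.2 The graph feedback model

In round $t$ there is an undirected graph $G_t$ on $V$. Let $N_t(a)$ consist of $a$ and its neighbours. The agent sees the set $N_t(A_t)$ and the outcomes of the arms in it, and nothing else. We write $\mathcal F_t$ for the history before round $t$, and $O_t(a)$ for the number of observations of arm $a$ before round $t$.

The main case is an arbitrary deterministic sequence of graphs. We also allow random graphs that are independent of each other, of $\theta$ and of the outcomes. Put
$$W_t(a,a')=\mathbb P\big(a'\in N_t(a)\big).$$
For a deterministic graph, this is the adjacency matrix with ones on the diagonal. A graph process with memory, independent of $\theta$ and the outcomes, is handled by conditioning on its path.

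For a nonnegative matrix $W$, let
$$\lambda(W)=\min\{p^\top Wp:\ p\text{ a probability vector}\}.$$
This function is superadditive and entrywise monotone. By the theorem of Motzkin and Straus (1965), if $W$ is the adjacency matrix of $G$ with unit diagonal, then $\lambda(W)=1/\alpha(G)$, where $\alpha$ is the independence number.

**Definition 2.1 (Capacity).** A *weight process* is a martingale $u_1,\dots,u_t$ with values in $[0,\infty)^K$, on any probability space, such that $u_1$ is a deterministic probability vector. Its *cost* is $\sum_{s\le t}\mathbb E[u_s^\top W_su_s]$. The *capacity* $\Lambda_t$ is the infimum of the cost over all weight processes. We set $\Lambda_0=0$ and
$$L_t=1+\Lambda_{t-1}.$$

Later values $u_s$ need not sum to one, although $\mathbb E|u_s|=1$.

**Definition 2.2 (Interval capacity).** For an interval $I$ of rounds, let $W_I=\sum_{s\in I}W_s$. Then $\Lambda_t^{[m]}$ is the minimum of $\sum_I\lambda(W_I)$ over partitions of $\{1,\dots,t\}$ into at most $m$ intervals.

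The capacity is nondecreasing in $t$, and
$$\frac tK\le\sum_{s\le t}\lambda(W_s)\le\Lambda_t\le\Lambda_t^{[1]}\le t. \tag{1}$$
The second inequality holds because $\mathbb E|u_s|^2\ge1$, and the third follows by taking a constant process. In particular $t/K\le L_t\le t$. For a fixed graph, $\Lambda_t=t/\alpha(G)$.

## 3 Related work and our contribution

Graph feedback was introduced by Mannor and Shamir (2011), and studied with stochastic rewards by Caron et al. (2012). For a fixed graph and a long horizon, the minimax regret is $\sqrt{\alpha T}$ up to logarithms (Alon et al. 2017). Eldowa et al. (2023) and Chen, He and Zhang (2023) refined the logarithmic factor. Lykouris, Tardos and Wali (2020) gave gap-dependent bounds for Thompson sampling on a fixed graph.

For changing graphs, let $H$ be the prior entropy of $A^*$ and $\bar\chi$ the clique cover number. Tossou et al. (2017) used the information ratio of Russo and Van Roy (2016) to prove
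$$\mathrm{BR}_T\le\sqrt{\tfrac12HT\max_t\bar\chi(G_t)}.$$
Liu, Buccapatnam and Shroff (2018) replaced the maximum by an average. The closest result to ours is that of Liu, Zheng and Shroff (2018):
$$\mathrm{BR}_T\le\sqrt{\tfrac12H\textstyle\sum_t\alpha(G_t)}.$$

Without a prior, Cohen, Hazan and Koren (2016) obtained regret $\tilde O(\sqrt{T\max_t\alpha(G_t)})$ for hidden graphs. Rouyer et al. (2022) treated changing graphs that are revealed, again through their independence numbers. Edge probabilities have been used for graphs drawn afresh in each round (Kocák, Neu and Valko 2016; Liu, Buccapatnam and Shroff 2018; Esposito et al. 2022). We know of no earlier bound that combines edges from different rounds of an arbitrary sequence.

Our proofs borrow four tools:

- the confidence-bound decomposition of Russo and Van Roy (2014);
- confidence widths without a $\log T$ factor, in the manner of Audibert and Bubeck (2009) and Bubeck and Liu (2013);
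- the secret sharing scheme of Shamir (1979);
- successive elimination (Even-Dar, Mannor and Mansour 2006), in a form close to that of Cohen et al.

**Contributions.**

1. We characterise the worst-case Bayesian regret of Thompson sampling on every sequence of graphs, in each round and in total (Theorem 4.4).
2. We bound the capacity from below by the interval capacity with $O(\log K)$ intervals, and show that this number is necessary (Theorem 4.5). This gives explicit rates for periodic and ergodic networks.
3. We give a prior-free policy whose regret is controlled by the interval capacity (Theorem 4.8).
4. We show that neither the isomorphism types of the graphs nor their unordered collection determines the regret (Section 5).

## 4 Algorithms and analysis

### 4.1 The TS-N policy

TS-N is Thompson sampling with a posterior that includes the side observations. It uses neither the horizon nor any knowledge of the graphs.

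> **Algorithm 1 (TS-N).** In each round $t$:
> 1. Draw $A_t$ from $p_t$, where $p_t(a)=\mathbb P(A^*=a\mid\mathcal F_t)$.
> 2. Condition the posterior on the outcomes of the arms in $N_t(A_t)$.

### 4.2 The ELIM-N policy

The second policy needs no prior. It takes a horizon $T$ and a confidence level $\delta\in(0,1)$.

> **Algorithm 2 (ELIM-N).** Set $\ell=\ln(4KT/\delta)$ and $V_1=V$. In phase $k=1,2,\dots$, with $n_k=\lceil4^k\ell\rceil$:
> 1. While $U_t=\{a\in V_k:O_t(a)<n_k\}$ is nonempty, play a uniformly random arm of $U_t$.
> 2. Estimate each mean in $V_k$ from the first $n_k$ observations of that arm.
> 3. Let $V_{k+1}$ consist of the arms of $V_k$ whose estimate is within $2^{1-k}$ of the largest.

### 4.3 Analysis of the TS-N policy

The information ratio charges each round separately, so it cannot see edges accumulate. We instead count the observations of the best arm. The key step is to condition on this count being small, which turns the posterior into a weight process of low cost.

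**Lemma 4.1.** *Under TS-N, for every prior, every $t$ and every $x>0$,*
$$\mathbb P\big(O_t(A^*)+1\le x\big)\le(6x/L_t)^{3/4}.$$

*Proof.* Let $E$ be this event and $\delta=\mathbb P(E)$. We may assume $x\ge1$, $t\ge2$ and $\delta>0$. Define
$$u_s(a)=\delta^{-1}\,\mathbb P(A^*=a,\ E\mid\mathcal F_s).$$
This is a weight process, and $\delta u_s\le p_s$ coordinatewise.

Given $\mathcal F_s$ and $\theta$, the best arm is observed in round $s$ with probability $q_s=\sum_ap_s(a)W_s(a,A^*)$. Put $Q=\sum_{s<t}q_s$. Then
$$\delta^2\Lambda_{t-1}\le\sum_{s<t}\mathbb E\big[(\delta u_s)^\top W_s(\delta u_s)\big]\le\sum_{s<t}\mathbb E\big[p_s^\top W_s(\delta u_s)\big]=\mathbb E[Q\mathbf 1_E].$$

A Bernoulli($q$) variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-q/2}$. Applying this round by round gives
$$\mathbb E\exp\big(Q/2-O_t(A^*)\big)\le1. \tag{2}$$
By Jensen's inequality conditionally on $E$, we get $\mathbb E[Q\mid E]\le2(x-1+\ln(1/\delta))$. Hence
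$$\delta L_t\le2x\big(1+\ln(1/\delta)\big)\le6x\,\delta^{-1/3}.\qquad\blacksquare$$

Thompson sampling plays an arm with the same conditional law as $A^*$. The lemma therefore controls the uncertainty about the played arm as well, which yields the upper bound (Appendix A).

**Proposition 4.2.** *For every prior, TS-N satisfies, for all $t$ and $\tau$,*
$$r_t\le C\sqrt{\frac{\ln K}{L_t}},\qquad\sum_{t=\tau}^{2\tau-1}r_t\le C\tau\sqrt{\frac{\ln(eKL_\tau/\tau)}{L_\tau}}.$$

Conversely, a weight process of nearly minimal cost can be imposed on the posterior. The outcomes are i.i.d., so it is not obvious how to release information at prescribed times. Secret sharing does exactly this (Appendix B).

**Proposition 4.3.** *For every sequence of graphs and every $t$, there is a prior under which TS-N has $r_s\ge c/\sqrt{L_t}$ for all $s\le t$. The prior can be chosen so that the outcomes are the rewards themselves.*

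Together these give the main result.

**Theorem 4.4.** *For every sequence of graphs and every round $t$, TS-N satisfies*
$$\frac c{\sqrt{L_t}}\le\sup_\Pi r_t\le C\sqrt{\frac{\ln K}{L_t}}.$$
*For every horizon $T$, with $M_T=\max_{t\le T}t/\sqrt{L_t}$,*
$$cM_T\le\sup_\Pi\mathrm{BR}_T\le C(\ln K)^{3/2}M_T.$$

*Proof.* Only the last inequality is not immediate. Sum the second bound of Proposition 4.2 over the powers of two $\tau\le T$.

The function $L\mapsto\ln(eKL/\tau)/L$ decreases for $L\ge\tau/K$, so each term is at most $C\sqrt{K\tau}$. The terms with $\tau\le T/K$ thus total at most $C\sqrt T\le CM_T$. There are at most $1+\log_2K$ other terms, and each is at most $CM_T\sqrt{\ln(eK)}$. $\blacksquare$

*Remark 4.1.* For a fixed graph, Proposition 4.2 gives $\mathrm{BR}_T\le C\sqrt{\alpha T\ln(eK/\alpha)}$, the rate that Eldowa et al. obtained with a tuned algorithm. The full-information case shows that the factor $\sqrt{\ln K}$ in Theorem 4.4 cannot be dropped. For changing deterministic graphs, (1) and Cauchy–Schwarz give $M_T^2\le\sum_{t\le T}\alpha(G_t)$. So the theorem contains the earlier worst-case bounds, up to logarithms.

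The next theorem gives a bound on the capacity that involves no martingales. A weight process avoids edges by moving its mass, and each substantial move uses up a constant amount of entropy. Only about $\ln K$ is available (Appendix C).

**Theorem 4.5.** *With $m=1+\lfloor280\ln(2K)\rfloor$, every sequence of graphs satisfies*
$$\frac{\Lambda_t^{[m]}}{1280}\le\Lambda_t\le\Lambda_t^{[1]}.$$

*Remark 4.2 (The number of intervals).* Let the arms be the words of length $d$ over $b$ letters. In round $s\le d$, make two distinct words adjacent unless they first differ in position $s$.

Draw a uniformly random word, and let $u_s$ be uniform on the words sharing its first $s-1$ letters. This process costs $1/b$ per round, so $\Lambda_d\le d/b$. Each pair is nonadjacent in at most one round, so $\lambda(W_I)\ge|I|-1$ and $\Lambda_d^{[m]}\ge d-m$.

The ratio is at least $b/2$ whenever $m\le\ln K/(2\ln b)$. Since $b$ is arbitrary, Theorem 4.5 fails for every $m=o(\log K)$, whatever the constant.

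**Corollary 4.6.** *Split the rounds of a deterministic sequence into consecutive blocks of length $B$. Suppose that the union of the graphs in each block has independence number at most $\alpha$. Then, for every prior, TS-N has*
$$r_t\le C\sqrt{B\alpha\ln K/t},\qquad\mathrm{BR}_T\le C\sqrt{B\alpha T\ln K}.$$

*Proof.* Each block has $\lambda(W_I)\ge1/\alpha$, and a partition into $m$ intervals cuts at most $m-1$ blocks. By superadditivity, $\Lambda_{t-1}^{[m]}\ge(t/B-m)/\alpha$. For $t\ge2Bm$, apply Theorems 4.4 and 4.5. For smaller $t$, use $r_t\le1\le\sqrt{2Bm/t}$. $\blacksquare$

**Corollary 4.7.** *Let $(G_t)$ be stationary and ergodic, independent of $\theta$ and the outcomes, with mean adjacency matrix $\bar W$ (unit diagonal). For almost every path and all sufficiently large $T$, the regret of TS-N on that path satisfies*
$$c\sqrt{T/\lambda(\bar W)}\le\sup_\Pi\mathrm{BR}_T\le C\sqrt{T\ln K/\lambda(\bar W)}.$$

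*Proof.* By the ergodic theorem, $W_I=|I|\bar W+o(t)$ uniformly over intervals $I\subseteq\{1,\dots,t\}$. Thus $\Lambda_t^{[m]}/t\to\lambda(\bar W)$ for each fixed $m$. Apply Theorem 4.5, then the per-round upper bound and the cumulative lower bound of Theorem 4.4. $\blacksquare$

### 4.4 Analysis of the ELIM-N policy

Edges also accumulate when there is no prior. Fix the reward distribution. Let an adversary choose $G_t$ knowing this distribution and the entire past, but not $A_t$ or $Y_t$. Here $W_t$ is the adjacency matrix of the graph actually chosen, with unit diagonal.

**Theorem 4.8.** *Let $m=\lceil\log_2(2K)\log_2(2T)\rceil$. With probability at least $1-\delta$, ELIM-N satisfies, for all $t\le T$,*
$$\mu_{A^*}-\mu_{A_t}\le23\sqrt{\frac{\log_2(2K)\,\ln(4KT/\delta)}{\Lambda_t^{[m]}}}.$$

The proof is in Appendix D. Under the hypothesis of Corollary 4.6, the same counting of blocks gives regret $\tilde O(\sqrt{B\alpha T})$ on every instance.

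## 5 Examples

### 5.1 Isomorphic graphs

Split the arms into four equal groups. For each pair of groups, form the graph that is a clique on their union and has no other edges. These six graphs are isomorphic, with independence number $K/2+1$.

If one of them is used throughout, Theorem 4.4 gives worst-case regret at least $c\sqrt{KT}$ for $T\ge K$. If they are used in rotation, Corollary 4.6 with $B=6$ and $\alpha=1$ gives $O(\sqrt{T\ln K})$. Any bound that sees the graphs only up to isomorphism therefore loses a factor $\sqrt{K/\ln K}$.

### 5.2 Planted partitions with intermittent users

Split the users into $k$ equal communities. Each user goes online and offline according to an independent, stationary, irreducible and aperiodic two-state Markov chain, and is online with probability $\rho$. Online users in the same community are adjacent.

A typical graph has about $(1-\rho)K$ isolated vertices or more. On the other hand,
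$$\lambda(\bar W)=\frac{\rho^2}k+\frac{1-\rho^2}K .$$
By Corollary 4.7, the worst-case regret is eventually $\sqrt{T\min\{k/\rho^2,K\}}$, up to a factor $O(\sqrt{\ln K})$. The $\sqrt k$ scaling found by Tossou et al. for planted cliques thus survives when a constant fraction of users is absent in every round.

### 5.3 The order of the graphs

Take $b\ge2$ groups of $b^2$ arms, so that $K=b^3$. Let $\Gamma$ be the disjoint union of the cliques on the groups, and let $\Gamma^c$ be its complement. Let $n\ge b$ and $T=nb$. Use each of these graphs for $n$ consecutive rounds, and then use the empty graph until round $T$.

**$\Gamma$ first.** Let $u_s$ be uniform for $s\le n$, and afterwards uniform on one randomly chosen group. The cost is at most $n/b+T/b^2=2n/b$. Hence $M_T\ge b\sqrt{T/3}$, and the worst-case regret is at least $cK^{1/3}\sqrt T$.

**$\Gamma^c$ first.** Let $F(u)$ be the sum of the squared masses of the groups. The quadratic form of $\Gamma$ is $F(u)$, and that of $\Gamma^c$ is at least $|u|^2-F(u)$. Since $F$ is convex, rounds $s\le n$ and $s+n$ together cost at least
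$$\mathbb E|u_s|^2-\mathbb EF(u_s)+\mathbb EF(u_{s+n})\ge1 .$$
So $L_t\ge n$ for $t>2n$, while (1) gives $L_t\ge t/b^2$ for $t\le2n$. Hence $M_T\le\sqrt{2bT}$, and the regret is $O(K^{1/6}\sqrt T\ln^{3/2}K)$ for every prior.

The first ordering also shows that TS-N can be far from minimax optimal on a given sequence. Take $n=b^2$, so that its worst-case regret is at least $cK^{5/6}$. Playing one fixed arm for $2n$ rounds reveals every arm at least $n$ times. Committing then to the best empirical mean has total regret $O(K^{2/3}\sqrt{\ln K})$.

## 6 Conclusion

The capacity plays the role for a sequence of graphs that the independence number plays for a single graph. It determines the worst-case Bayesian regret of Thompson sampling up to logarithms of the number of arms, at every horizon.

The lower bound concerns Thompson sampling, and Section 5.3 shows that it cannot extend to all policies. It also uses dependent arms. For independent Beta priors the upper bounds apply, but we do not know on which sequences they are tight. It remains open to close the logarithmic gap in the cumulative bound, and to find the minimax regret of each sequence when the graphs are announced in advance.

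## Appendix A: Proof of Proposition 4.2

For $L,\ell\ge1$, define the nonincreasing width
$$\beta(n)=\sqrt{\ell/L}\;\max\{1,\,L/(n+1)\}^{2/3},\qquad n\ge0 .$$

**Lemma A.1.** *Let $\bar X_n$ be the average of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$, and let $\bar X_0=0$. Put $\xi_n=(|\bar X_n-\mu|-\beta(n))_+$. Then*
$$\mathbb E\sup_n\xi_n\le Ce^{-\ell}/\sqrt L,\qquad\sum_n\mathbb E\xi_n\le Ce^{-\ell}\sqrt L .$$

*Proof.* Since $\beta(0)\ge1$, we have $\xi_0=0$. The maximal form of Hoeffding's inequality states that
$$\mathbb P\Big(\sup_{n\ge N}|\bar X_n-\mu|>y\Big)\le2e^{-2Ny^2}.$$
Integrating gives, for $y\ge0$,
$$\mathbb E\sup_{n\ge N}\big(|\bar X_n-\mu|-y\big)_+\le2N^{-1/2}e^{-2Ny^2}. \tag{3}$$

Let $N$ be a power of two with $z=L/(2N)\ge1$. On $N\le n<2N$ we have $\beta(n)\ge y:=\sqrt{\ell/L}\,z^{2/3}$, and
$$2Ny^2=\ell z^{1/3}\ge\ell+z^{1/3}-1.$$
By (3), this block contributes at most $Ce^{-\ell}L^{-1/2}\sqrt z\,e^{-z^{1/3}}$. The values of $z$ form a geometric progression, so these blocks total at most $Ce^{-\ell}/\sqrt L$. For the remaining $n$, apply (3) with $y=\sqrt{\ell/L}$ and the first power of two with $2N>L$. This proves the first claim.

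For $n\ge1$,
$$2n\beta(n)^2\ge\ell\max\{1,(n+1)/L\}\ge\ell-1+n/L.$$
By (3), $\sum_n\mathbb E\xi_n\le2e^{1-\ell}\sum_{n\ge1}n^{-1/2}e^{-n/L}\le Ce^{-\ell}\sqrt L$. $\blacksquare$

Whether an arm is observed in a round is decided independently of that round's outcomes, given $\theta$ and the past. So, given $\theta$, the successive observed rewards of arm $a$ are i.i.d., after padding with independent copies if necessary. Let $\xi_{a,n}$ be the corresponding variables of Lemma A.1. Let $\hat\mu_t(a)$ be the empirical mean before round $t$.

Fix $\tau$, take $L=L_\tau$, and let $t\ge\tau$. Since $A_t$ and $A^*$ have the same law given $\mathcal F_t$,
$$\begin{aligned}r_t&=\mathbb E[\mu_{A^*}-\hat\mu_t(A^*)]+\mathbb E[\hat\mu_t(A_t)-\mu_{A_t}]\\&\le2\,\mathbb E\beta(O_t(A^*))+\mathbb E\xi_{A^*,O_t(A^*)}+\mathbb E\xi_{A_t,O_t(A_t)}.\end{aligned} \tag{4}$$

By Lemma 4.1, the variable $L/(O_\tau(A^*)+1)$ exceeds $y$ with probability at most $(6/y)^{3/4}$. Its moment of order $2/3$ is therefore bounded by a constant. As $O_t\ge O_\tau$, the first term of (4) is at most $C\sqrt{\ell/L}$. The second is at most $C/\sqrt L$, by Lemma A.1 conditionally on $\theta$.

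For the first claim, take $\tau=t$ and $\ell=\ln(eK)$. The third term is at most $\sum_a\mathbb E\sup_n\xi_{a,n}\le C/\sqrt L$.

For the second claim, take $\ell=\ln(eKL/\tau)\ge1$. A played arm is observed, so each pair $(a,n)$ occurs at most once as $(A_t,O_t(A_t))$. The third terms therefore sum to at most $CKe^{-\ell}\sqrt L\le C\tau/\sqrt L$. $\blacksquare$

## Appendix B: Proof of Proposition 4.3

We first make the weight process bounded and keep it spread over several arms.

**Lemma B.1.**

*(a) If a weight process has cost $D$, then there is one with $|u_s|\le2$ for all $s$ and cost at most $2D$.*

*(b) For every $t$, there is a weight process $u_1,\dots,u_t$ with $|u_s|\le2$ and $\mathbb E\|u_s\|^2\le\frac12$ for all $s$, and with $\sum_{s<t}\mathbb E[u_s^\top W_su_s]\le10L_t$.*

*Proof.* (a) Change the measure using the positive density martingale $(1+|u_s|)/2$. Under the new measure, $2u_s/(1+|u_s|)$ is a weight process. Its cost in round $s$, written as an expectation under the old measure, is
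$$\mathbb E\frac{2u_s^\top W_su_s}{1+|u_s|}\le2\,\mathbb E[u_s^\top W_su_s].$$

(b) Let $j=\lceil4L_t\rceil$. If $t\le j$, use the constant uniform vector. Otherwise, (a) gives a process of length $t-1$ with $|u_s|\le2$ and cost at most $2L_t$.

We have $u^\top W_su\ge\|u\|^2$, and $\mathbb E\|u_s\|^2$ is nondecreasing in $s$. The last $j$ rounds therefore give $j\,\mathbb E\|u_{t-j}\|^2\le2L_t$, so $\mathbb E\|u_{t-j}\|^2\le\frac12$. Freeze the process at time $t-j$. Each of the $j-1$ later rounds before $t$ costs at most $\mathbb E|u_{t-j}|^2\le2$, and the total is at most $10L_t$. $\blacksquare$

**Step 1: the prior.** Let $\nu$ be the law of the process in (b). Draw the path $u=(u_1,\dots,u_t)$ and an arm $J$ from the joint law
$$\mathbb P(u\in\mathrm du,\ J=a)=u_t(a)\,\nu(\mathrm du).$$

Fix a finite field $\mathbb F$ with more than $t^2$ elements. For $2\le s\le t$, encode $u_s$ by a Borel injection as a sequence $(d_{s,i})_{i\ge1}$ in $\mathbb F$. Let $f_{s,i}$ be a polynomial of degree at most $s-2$ with constant term $d_{s,i}$, whose other coefficients are independent and uniform. The parameter is $\theta=(u,J,(f_{s,i}))$.

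In round $j$, draw $x_j$ uniformly from $\mathbb F\setminus\{0\}$ and form the *hint* $h_j=(x_j,(f_{s,i}(x_j))_{s,i})$. Also draw independent coins
$$B_{j,a}\sim\mathrm{Bernoulli}\big(\tfrac12+\varepsilon\mathbf 1\{a=J\}\big),$$
where $\varepsilon\in(0,\frac12)$ is chosen below. Arm $a$ has outcome $(B_{j,a},h_j)$ and reward $B_{j,a}$. The outcomes are i.i.d. given $\theta$, and $A^*=J$.

To make outcomes and rewards coincide, code $h_j$ as a number in $[0,1)$ and use the reward $(B_{j,a}+h_j)/2$. This carries the same information and halves the gap.

With probability at least $\frac12$, the points $x_1,\dots,x_{t-1}$ are distinct. From now on we condition on any distinct values of these points. Future points are independent of $\theta$ and the past, so this does not alter the policy's posterior.

Before round $s$, the agent holds $s-1$ values of each polynomial. For $s'\le s$, these determine $f_{s',i}$. For $s'>s$, they are uniform and independent of the constant term. So the hints reveal $u_1,\dots,u_s$, and given these, they are independent of $(u,J)$.

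**Step 2: the posterior.** Let $\mathbb P_0$ be the law under which $u\sim\nu$, the hints are as above, all coins are fair, and the agent follows the same policy. Let $Z_s(a)$ be the product of $1+2\varepsilon(2B-1)$ over the coins $B$ of arm $a$ observed before round $s$.

By Step 1, $\mathbb E_0[u_t\mid\mathcal F_s]=u_s$. Hence, for $F\in\mathcal F_s$,
$$\mathbb P(F,\ J=a)=\mathbb E_0[\mathbf 1_Fu_t(a)Z_s(a)]=\mathbb E_0[\mathbf 1_Fu_s(a)Z_s(a)].$$
Put $w_s(a)=u_s(a)Z_s(a)$ and $S_s=|w_s|$. Then $S_s$ is the density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathcal F_s$, and $p_s=w_s/S_s$.

Let $\eta=1/48$. Decomposing according to the first time at which $S_s<\eta$ gives
$$\mathbb P\Big(\min_{s\le t}S_s<\eta\Big)\le\eta. \tag{5}$$

**Step 3: the coins say little.** Let $\sigma$ be the first $s\le t$ with $S_s<\eta$ or $Z_s(J)>1+\eta$, and let $\sigma=t$ if there is none. This is a stopping time when $\theta$ is added to the filtration.

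For $a\ne J$ we have $\mathbb E[Z_s(a)\mid\theta]=1$. On $\{s<\sigma\}$ we have $Z_s(J)\le2$ and $S_s\ge\eta$. Therefore
$$\begin{aligned}\mathbb EO_\sigma(J)&=\sum_{s<t}\mathbb E\Big[\mathbf 1\{s<\sigma\}\sum_ap_s(a)W_s(a,J)\Big]\\&\le\frac2\eta\sum_{s<t}\mathbb E\sum_au_s(a)W_s(a,J)=\frac2\eta\sum_{s<t}\mathbb E_\nu[u_s^\top W_su_s]\le\frac{20L_t}\eta .\end{aligned}$$

Under $\mathbb P$, the process $1/Z_s(J)$ is a martingale with mean one. Each observation of $J$ increases $\ln Z_s(J)$ by $\mathrm{kl}(\frac12+\varepsilon,\frac12)\le4\varepsilon^2$ in conditional expectation. The function $g(z)=\ln z+1/z-1$ is nonnegative, and increasing for $z\ge1$. By optional stopping,
$$\mathbb Eg(Z_\sigma(J))\le80\varepsilon^2L_t/\eta .$$

Choose $\varepsilon^2=\eta^2g(1+\eta)/(80L_t)$. Markov's inequality gives $\mathbb P(Z_\sigma(J)>1+\eta)\le\eta$. Together with (5), this gives $\mathbb P(Z_s(J)>1+\eta)\le2\eta$ for every $s\le t$. Since $\mathbb E_0|w_s|=\mathbb E_0|u_s|=1$, it follows that
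$$\mathbb E_0|(u_s-w_s)_+|=\mathbb E_0|(w_s-u_s)_+|=\mathbb E\big(1-1/Z_s(J)\big)_+\le3\eta. \tag{6}$$

**Step 4: the policy makes mistakes.** Let $\varphi(w)=|w|-\|w\|^2/|w|$, with $\varphi(0)=0$. Then
$$\mathbb P(A_s\ne J)=\mathbb E[1-\|p_s\|^2]=\mathbb E_0\varphi(w_s).$$
On the nonnegative orthant away from zero, $\partial_a\varphi(w)=\big\|e_a-w/|w|\big\|^2\in[0,2]$. Consequently $\varphi(w)\ge\varphi(u)-2|(u-w)_+|$.

Since $|u_s|\le2$,
$$\mathbb E_0\varphi(u_s)\ge\tfrac12\mathbb E_0\big[|u_s|^2-\|u_s\|^2\big]\ge\tfrac14 .$$
By (6), $\mathbb P(A_s\ne J)\ge\frac14-6\eta=\frac18$. Removing the conditioning on the points $x_j$ gives $r_s\ge\varepsilon/16$, or $\varepsilon/32$ when the hints are coded in the rewards. $\blacksquare$

## Appendix C: Proof of Theorem 4.5

The upper bound is part of (1). For the lower bound, start from any weight process of cost $D$. By Lemma B.1(a), replace it by one with $|u_s|\le2$ and cost at most $2D$.

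Set $\sigma_0=1$. Let $\sigma_{k+1}$ be the first $s\in(\sigma_k,t]$ at which the coordinatewise minimum of $u_{\sigma_k},\dots,u_s$ has $\ell_1$ norm below $\frac18$. Set $\sigma_{k+1}=\infty$ if there is none. Call $k$ a *move* if $\sigma_{k+1}\le t$ and $|u_{\sigma_k}|\ge\frac12$.

Say that arm $a$ *halves* if $u_s(a)\le u_{\sigma_k}(a)/2$ for some $s\in(\sigma_k,\sigma_{k+1}]$. During a move, the arms that do not halve have $u_{\sigma_k}$-mass below $\frac14$. So those that halve have mass at least $\frac14$.

Let $\psi(x)=x\ln x$ and $\Psi(u)=\sum_a\psi(u(a))$. For $x>0$ and $y\ge0$, the quantity
$$\psi(y)-\psi(x)-\psi'(x)(y-x)=y\ln(y/x)-y+x$$
is nonnegative, and it is at least $x/7$ when $y\le x/2$. A coordinate that reaches zero stays there.

Start each coordinate at $\sigma_k\wedge t$, and stop it when it first halves or at $\sigma_{k+1}\wedge t$, whichever comes first. By optional stopping, the linear term has mean zero. By convexity, continuing to $\sigma_{k+1}\wedge t$ can only increase the mean of $\psi$. Summing over arms,
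$$\mathbb E\Psi(u_{\sigma_{k+1}\wedge t})-\mathbb E\Psi(u_{\sigma_k\wedge t})\ge\tfrac1{28}\,\mathbb P(k\text{ is a move}).$$
Now $\Psi(u_1)\ge-\ln K$ and $\mathbb E\Psi(u_t)\le\ln2$. So the expected number of moves is at most $28\ln(2K)$.

By Markov's inequality, each of the following has probability at most $\frac1{10}$:

- there are more than $280\ln(2K)$ moves;
- $\sum_su_s^\top W_su_s>20D$.

The martingale $|u_s|$ starts at one and is at most two. Stopping it when it falls below $\frac12$ shows that it never does so with probability at least $\frac13$. Hence there is a path on which $|u_s|\ge\frac12$ throughout and neither event occurs.

On this path, the times $\sigma_k$ cut $\{1,\dots,t\}$ into at most $m$ intervals $[\sigma_k,\sigma_{k+1})$. On each such interval $I$, the coordinatewise minimum $v$ of the $u_s$ has $|v|\ge\frac18$. Therefore
$$\lambda(W_I)\le64\,v^\top W_Iv\le64\sum_{s\in I}u_s^\top W_su_s .$$
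Summing over the intervals gives $\Lambda_t^{[m]}\le1280D$. $\blacksquare$

## Appendix D: Proof of Theorem 4.8

Let $\pi_s$ be the uniform distribution on $U_s$, and put
$$Q_t(a)=\sum_{s\le t}\sum_{a'}\pi_s(a')W_s(a',a).$$
With probability at least $1-\delta$, both of the following hold:

1. Every estimate made at the end of a phase $k$ is within $2^{-k}$ of the true mean.
2. $Q_t(a)\le2(O_{t+1}(a)+\ell)$ for all $a$ and all $t\le T$.

The first fails with probability at most $2KTe^{-2\ell}\le\delta/2$, by Hoeffding's inequality. The second fails with probability at most $KTe^{-\ell}=\delta/4$, by the argument for (2) and Markov's inequality.

Work on this event. The best arm is never removed, and every arm of $V_k$ has gap at most $8\cdot2^{-k}$.

Suppose that round $t$ belongs to phase $k$. Then $k\le\log_2(2T)$. Cut $\{1,\dots,t\}$ into maximal intervals on which both the phase and $\lfloor\log_2\#U_s\rfloor$ are constant. The sets $U_s$ shrink within a phase, so each phase has at most $\log_2(2K)$ intervals. There are thus at most $m$ in total.

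Consider such an interval $I$ in phase $j$, with last round $s'$. For $s\in I$ we have $\pi_{s'}\le2\pi_s$. Every $a\in U_{s'}$ has $O_{s'+1}(a)\le n_j$. Hence
$$\lambda(W_I)\le\pi_{s'}^\top W_I\pi_{s'}\le2\max_{a\in U_{s'}}Q_{s'}(a)\le4(n_j+\ell)\le6\cdot4^j\ell .$$
Summing over the intervals gives $\Lambda_t^{[m]}\le8\cdot4^k\ell\log_2(2K)$. The gap of $A_t$ is therefore at most
$$8\cdot2^{-k}\le23\sqrt{\ell\log_2(2K)/\Lambda_t^{[m]}}.\qquad\blacksquare$$
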